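# A short proof of the instability of causal inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schulman and Srivastava (2016) showed that causal identification on a semi-Markovian graph with $N$ visible nodes can have condition number $\Omega(\exp(N^\alpha))$, for every $\alpha<1/2$. We give a short, self-contained proof, which also improves the bound to $\Omega((4/3)^{N/2})$. The proof repeats a single step, in which two new binary nodes shrink a bound on the perturbation of the observed distribution by a factor $3/4$ while preserving the perturbation of the causal effect. All the perturbed distributions come from models on the graph, so the lower bound applies to every correct identification formula.

## 1 Introduction

The effect of an intervention can sometimes be deduced from passive observation, even in the presence of hidden confounders. Pearl (1995) formulated this problem in terms of directed graphical models, and Shpitser and Pearl (2006) and Huang and Valtorta (2008) determined exactly when it has a solution. Their algorithms return a formula for the effect in terms of the observed probabilities. Since those probabilities are known only approximately, it matters how much the formula magnifies errors.

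Schulman and Srivastava (2016, Theorem 1.2) proved that the magnification can be $\Omega(\exp(N^\alpha))$ on graphs with $N$ visible nodes, for any $\alpha<1/2$. Their proof, corrected in an erratum, perturbs the observed distribution on a two-parameter grid of nodes. It then follows the error through the Shpitser–Pearl algorithm by estimating a doubly indexed nonlinear recurrence. We know of no other proof. Gordon, Kumar, Schulman and Srivastava (2021) later gave upper bounds for graphs with small confounded components and a characterization of the condition number. They also showed that equivalent identification formulas can differ greatly in stability. Bellot (2026) treats a different instability, under perturbations in total variation, which is driven by small conditional probabilities.

In this paper we argue in the direction opposite to the algorithm. We fix the perturbation of the *answer*, and build larger and larger graphs in which it is less and less visible in the *data*. The argument uses no results from the theory of identification. We first recall the definitions and state the theorem.

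### 1.1 Semi-Markovian models and identifiability

A *semi-Markovian graph* $G=(V,E,U,H)$ is a directed acyclic graph with visible nodes $V$ and hidden nodes $U$. The edges in $E$ join visible nodes, and those in $H$ lead from hidden nodes to visible ones. Each visible node has a fixed finite range.

A *model* on $G$ consists of independent finite-valued hidden variables, with joint law $p(u)$, and a conditional distribution $p_X$ for each visible node $X$ given its parents. We call $p_X$ the *mechanism* of $X$. The *observed distribution* of the model is

$$P(v)=\sum_u p(u)\prod_{X\in V}p_X\big(v_X\mid \mathrm{pa}(X)\big),\tag{1}$$

where the values of the parents are read from $(u,v)$. As usual, we consider strictly positive observed distributions, and we write $\mathcal P(G)$ for the set of these.

Let $S,T\subseteq V$ be disjoint. The *intervention distribution* $P(S\mid\mathrm{do}(T=\tau))$ is obtained from eq. (1) by deleting the factors with $X\in T$, setting $T=\tau$ in the others, and taking the marginal on $S$. It is *identifiable* if, for every $\tau$, it depends on the model only through $P\in\mathcal P(G)$. In that case there is a well-defined map

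$$\mathbf{ID}(G,T,S):P\longmapsto P(S\mid\mathrm{do}\,T).$$

### 1.2 Results

**Definition 1.1 (Condition number).** For vectors $a,a'$, let $\mathsf{Rel}(a,a')=\max_i|a_i-a_i'|/|a_i|$. The condition number of a map $F$ at $a$ is

$$\kappa_F(a)=\lim_{\delta\downarrow0}\ \sup_{0<\mathsf{Rel}(a,a')\le\delta}\frac{\mathsf{Rel}(F(a),F(a'))}{\mathsf{Rel}(a,a')},$$

and $\kappa_F=\sup_a\kappa_F(a)$.

For $F=\mathbf{ID}(G,T,S)$, one may restrict $a'$ to $\mathcal P(G)$. Alternatively, as Schulman and Srivastava do, one may extend $F$ by an identification formula and allow all nearby $a'$. The restricted condition number is at most that of any extension, and it is the one we bound from below.

**Theorem 1.1.** *For every $N=2n+1$ with $n\ge1$, there are a semi-Markovian graph $G_N$ with $N$ visible nodes, all binary, and disjoint sets $S_N,T_N$ of visible nodes such that $P(S_N\mid\mathrm{do}\,T_N)$ is identifiable and*

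$$\kappa_{\mathbf{ID}(G_N,T_N,S_N)}\ \ge\ \frac13\left(\frac43\right)^{n}.$$

*This holds even when perturbations are restricted to $\mathcal P(G_N)$. In particular, $\kappa_{\mathbf{ID}(G_N,T_N,S_N)}=\Omega(\exp(N^\alpha))$ for every $0<\alpha<1$.*

The range $\alpha<1/2$ gives the theorem of Schulman and Srivastava.

## 2 An ill-conditioned family

Our graphs are built in layers. Each layer has a sign $W$ and a switch $Z$. When $Z=1$ the older variables are displayed, and when $Z=0$ they are replaced by noise. Identification removes a layer by dividing out the conditional law of $Z$ given $W$. We may therefore perturb that law without affecting the answer, and we use this freedom to cancel part of the perturbation inherited from the older variables.

The plan of compounding a gain over layers, each removed by a "peel-off" operator, is due to Schulman and Srivastava (2016). Our operator is the back-door adjustment of Pearl (1995). Graphs with a similar nesting appear in Lodato, Hiranandani and Iyer (2026, Example 3.5), where they illustrate nested ratios in identification formulas.

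### 2.1 The gadget

The graph $\mathcal G_0$ consists of one visible node $Z_0$. We obtain $\mathcal G_{n+1}$ from $\mathcal G_n$ by adding:

- a hidden node $U_n$, with an edge to $Z_n$;
- a visible node $W_{n+1}$, whose parents are all the hidden nodes $U_0,\dots,U_n$;
- a visible node $Z_{n+1}$, whose only parent is $W_{n+1}$ and whose children are all the visible nodes of $\mathcal G_n$.

Each $Z_i$ takes values in $\{0,1\}$ and each $W_i$ in $\{-1,+1\}$. Thus $\mathcal G_n$ has $2n+1$ visible nodes and $n$ hidden nodes. For Theorem 1.1 we take

$$G_N=\mathcal G_n,\qquad S_N=\{Z_0\},\qquad T_N=\{Z_1,\dots,Z_n\}.$$

**Notation.** When passing between $\mathcal G_n$ and $\mathcal G_{n+1}$, we write $V$ for the visible nodes of $\mathcal G_n$, and $W,Z$ for $W_{n+1},Z_{n+1}$. An observation on $\mathcal G_{n+1}$ is then a triple $(v,w,z)$.

### 2.2 Identification on $\mathcal G_n$: removing and adding a layer

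For a positive distribution $Q(v,w,z)$ and $z\in\{0,1\}$, define

$$\pi_z(Q)(v)=\sum_w\frac{Q(v,w,z)}{Q(z\mid w)}.$$

**Lemma 2.1.** *In any model on $\mathcal G_n$ with positive observed distribution $P$,*

$$P\big(Z_0\mid\mathrm{do}(Z_1=z_1,\dots,Z_n=z_n)\big)=\pi_{z_1}\circ\cdots\circ\pi_{z_n}(P).$$

*In particular, this intervention distribution is identifiable.*

*Proof.* We use induction, the case $n=0$ being trivial. Consider a model on $\mathcal G_{n+1}$ with positive observed distribution $Q$. Let $m_z(v\mid u)$ be the product of the mechanisms of the nodes of $V$ when $Z=z$. Then

$$Q(v,w,z)=p_Z(z\mid w)\sum_u p(u)\,p_W(w\mid u)\,m_z(v\mid u).$$

Summing over $v$ shows that $Q(z\mid w)=p_Z(z\mid w)$. Hence

$$\pi_z(Q)(v)=\sum_u p(u)\,m_z(v\mid u).$$

This is the observed distribution of the model obtained by setting $Z=z$ and deleting $W$ and $Z$. The latter is a model on $\mathcal G_n$ once $U_n$ is averaged into the mechanism of $Z_n$, its only remaining child.

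Intervening on $Z_1,\dots,Z_n$ in the smaller model gives $Z_0$ the same law as intervening on these nodes and on $Z=z$ in the original one. Indeed, once $p_Z$ is deleted, the factor $p_W$ sums to one over $w$. Applying the induction hypothesis to the smaller model finishes the proof. □

The next lemma supplies many preimages under $\pi_1$. Its proof uses the standard device of sampling mechanisms in advance (Balke and Pearl, 1994).

**Lemma 2.2.** *Let $P\in\mathcal P(\mathcal G_n)$, and let $a(w\mid v)$ and $b(z\mid w)$ be any positive conditional distributions. Put $J(v,w)=P(v)\,a(w\mid v)$ and*

$$Q(v,w,1)=b(1\mid w)\,J(v,w),\qquad Q(v,w,0)=b(0\mid w)\,2^{-|V|}\sum_{v'}J(v',w).\tag{2}$$

*Then $Q\in\mathcal P(\mathcal G_{n+1})$ and $\pi_1(Q)=P$.*

*Proof.* Take a model for $P$. For each $X\in V$ and each setting of its parents in $\mathcal G_n$, independently sample a value of $X$ from its mechanism. Every $X\in V$ has a hidden parent in $\mathcal G_{n+1}$. Store the table of samples for $X$ as an extra coordinate of one such parent. The hidden variables remain independent and finite-valued. Reading the tables in topological order produces a vector $V^*$, which has law $P$ and is a function of the hidden variables.

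Let $W$ be drawn from $a(\cdot\mid V^*)$, which is allowed because every hidden node is a parent of $W$. Let $Z$ be drawn from $b(\cdot\mid W)$. If $Z=1$, each $X\in V$ reads its table at the values of its parents, so that $V=V^*$. If $Z=0$, each $X\in V$ tosses an independent fair coin.

This is a model on $\mathcal G_{n+1}$, and its observed distribution is the positive distribution in eq. (2). Since $Q(z\mid w)=b(z\mid w)$, we have $\pi_1(Q)(v)=\sum_wJ(v,w)=P(v)$. □

### 2.3 The adversarial perturbation

A *curve* in $\mathcal P(\mathcal G_n)$ is a family $P_t\in\mathcal P(\mathcal G_n)$, defined and differentiable for $t$ near $0$. The *score* of a positive quantity depending on $t$ is its logarithmic derivative at $t=0$. Scores measure relative error to first order, and the score of a product is the sum of the scores of its factors.

**Definition 2.1 ($\epsilon$-slow curve).** A curve $P_t$ in $\mathcal P(\mathcal G_n)$ is *$\epsilon$-slow* if $P_0(Z_n=1)=1/4$ and the score $f(v)$ of $P_t(v)$ satisfies

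$$|f(v)|<3\epsilon\ \text{ when } z_n=1,\qquad |f(v)|<\epsilon\ \text{ when } z_n=0.$$

**Lemma 2.3.** *If $P_t$ is an $\epsilon$-slow curve in $\mathcal P(\mathcal G_n)$, then there is a $\frac34\epsilon$-slow curve $Q_t$ in $\mathcal P(\mathcal G_{n+1})$ with $\pi_1(Q_t)=P_t$ for all $t$ near $0$.*

*Proof.* Let $g(v)=3\epsilon$ when $z_n=1$, and $g(v)=-\epsilon$ when $z_n=0$. By hypothesis, $|f|<|g|$ and $\mathbb E_{P_0}[g]=0$. Differentiating $\sum_vP_t(v)=1$ gives $\mathbb E_{P_0}[f]=0$. Writing $f,g$ for $f(v),g(v)$, define

$$a_t(w\mid v)=\frac12\Big(1+\frac{wf}{g}\Big)\big(1+t(wg-f)\big),$$

$$b_t(1\mid w)=\frac{1-t\epsilon w}{4},\qquad b_t(0\mid w)=\frac{3+t\epsilon w}{4}.$$

These quantities are positive for small $t$. Since $w^2=1$, we have

$$a_t(w\mid v)=\frac12+\frac w2\left[\frac fg+t\Big(g-\frac{f^2}{g}\Big)\right],$$

which sums to one over $w=\pm1$. Lemma 2.2 therefore gives a curve $Q_t$ in $\mathcal P(\mathcal G_{n+1})$ with $\pi_1(Q_t)=P_t$ and $Q_0(Z=1)=1/4$.

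The score of $J_t(v,w)=P_t(v)\,a_t(w\mid v)$ is $f+(wg-f)=wg$. The score of $\sum_vJ_t(v,w)$ is zero, because its derivative at $t=0$ is

$$\sum_vP_0(v)\cdot\frac12\Big(1+\frac{wf}{g}\Big)\cdot wg=\frac12\big(w\,\mathbb E_{P_0}[g]+\mathbb E_{P_0}[f]\big)=0.$$

It follows from eq. (2) that

$$\text{score of }Q_t(v,w,z)=\begin{cases}wg(v)-w\epsilon=\pm2\epsilon, & z=1,\\[2pt] w\epsilon/3, & z=0.\end{cases}\tag{3}$$

Since $2\epsilon<3\cdot\frac34\epsilon$ and $\frac13\epsilon<\frac34\epsilon$, the curve $Q_t$ is $\frac34\epsilon$-slow. □

**Remark 2.1.** The sign $W$ is chosen so that the scores of the pairs $(v,w)$ are $3\epsilon w$ and $-\epsilon w$. When $Z=1$, the switch subtracts their midpoint. When $Z=0$, the value $v$ is erased and they average to zero. The choice of $a_t$ is a first-order variant of the representation of two multiplicatively close distributions by a slightly biased bit, familiar from differential privacy (Kairouz, Oh and Viswanath, 2015).

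*Proof of Theorem 1.1.* On $\mathcal G_0$, consider the curve that gives $Z_0=1$ probability $(1+t)/4$. Its scores are $1$ and $-1/3$, so it is $1$-slow. Applying Lemma 2.3 $n$ times gives a $(3/4)^n$-slow curve $P_t$ in $\mathcal P(\mathcal G_n)$ whose image under $\pi_1^n$ is the initial curve. By Lemma 2.1,

$$P_t\big(Z_0=1\mid\mathrm{do}(Z_1=\dots=Z_n=1)\big)=\frac{1+t}{4}.$$

Hence $\mathsf{Rel}(\mathbf{ID}(P_0),\mathbf{ID}(P_t))\ge|t|$, and in particular $P_t\ne P_0$ for $t\neq0$. On the other hand, every score of $P_t$ is less than $3(3/4)^n$ in absolute value, so

$$\mathsf{Rel}(P_0,P_t)\le3(3/4)^n\,|t|$$

for all sufficiently small $t$. Letting $t\to0$ gives $\kappa_{\mathbf{ID}}(P_0)\ge\frac13(4/3)^n$. □

**Remark 2.2 (Binary hidden variables).** The theorem of Schulman and Srivastava does not restrict the hidden variables, but their example has $O(N)$ binary ones. The same can be arranged here. By eq. (3), $a_t(\cdot\mid v)$ depends only on $z_n,w_n,z_{n-1}$, and on $z_{n-1}$ only when $z_n=1$. It thus never depends on an erased value, so the fair coins need not be stored. Tables with at most eight entries for each $W_i$ and two for each $Z_i$ then suffice, for a total of $O(N)$ independent bits. Give each bit its own hidden node, with the same children as the node that stored it. Every model on the resulting graph is also a model on $\mathcal G_n$, so Lemma 2.1 and the lower bound continue to hold.

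## 3 Conclusion

Iterated back-door adjustment is enough to make causal identification lose $\Omega(N)$ bits of relative precision, even for a single binary response. Since both distributions being compared come from models on the graph, no choice of identification formula avoids this loss.

Our graphs have nodes of degree $\Theta(N)$, and the intervention acts on about half of the visible nodes. It would be interesting to know whether an equally short argument gives an exponential bound for graphs of bounded degree.
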